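# EXPONENTIAL LOCALIZATION OF THE BASES IN ALTERNATING THOULESS MINIMIZATION FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shen and Zhang solve the linear response eigenvalue problem by minimizing the Thouless functional alternately over two biorthogonal bases. Their analysis concerns the spans of these bases. We ask what happens to the bases themselves when the matrices are sparse. Suppose that the subproblems are solved exactly, and that the starting columns are locally supported and span a subspace at an angle less than $\pi/2$ from the wanted one. We prove that every iterate decays exponentially, with constants independent of the matrix size and of the number $k$ of wanted eigenvalues. For coordinate starting vectors, the decay length after $j$ steps is at most $C\sqrt\kappa\,(1+\rho+\dots+\rho^{j-1})$. Here $\rho=\lambda_k/\lambda_{k+1}$, $\kappa$ is a deflated condition number, and $C$ depends only on the angle. The length thus grows at most linearly without a spectral gap. With a gap it stays bounded, and the iterates converge to localized bases of the wanted subspaces. The joint dependence on $\kappa$, $\rho$ and $j$ is optimal, and the dependence on the angle cannot be removed.

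*2020 Mathematics Subject Classification.* Primary: 65F15; Secondary: 65F50, 15A18.

*Key words and phrases.* linear response eigenvalue problem, minimization principle, inverse subspace iteration, exponential decay, localized basis.

## 1. Introduction

In the random phase approximation, the excitation energies of a physical system are the positive eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the linear response eigenvalue problem (LREP)
$$\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix},\tag{1.1}$$
where $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite. Bai and Li [1] extended the Thouless minimization principle to subspaces:
$$\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\chi(U,V),\qquad \chi(U,V)=\tfrac12\operatorname{tr}(U^TKU+V^TMV).\tag{1.2}$$
Li, Shen and Zhang [12] minimize $\chi$ over $U$ and over $V$ in turn, using projected conjugate gradients (CG) for each column. With exact inner solves, their iteration is
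$$U_{j+1}=K^{-1}V_j(V_j^TK^{-1}V_j)^{-1},\qquad V_{j+1}=M^{-1}U_{j+1}(U_{j+1}^TM^{-1}U_{j+1})^{-1}.\tag{1.3}$$
They prove that the column spaces converge linearly under a gap assumption. The loop has no Rayleigh–Ritz step, and they point out that the limiting bases may fail to minimize $\chi$ [12, Remark 3].

Which bases does (1.3) select? Suppose that $K$ and $M$ are sparse and that $V_0$ consists of coordinate vectors, as suggested in [12]. The eigenvectors may be spread over the whole system, and every half step inverts two matrices. Does each column nevertheless stay near the place where it started? This matters when $k$ is proportional to $n$, since a dense basis then needs storage of order $n^2$.

Exponential decay is known for inverses of band matrices [8] and for spectral projectors with a gap [3]. Localized bases of eigenspaces are usually obtained by an explicit localization procedure [7, 9], which in [10] is applied inside a subspace iteration. Truncation in linear response calculations is studied numerically in [5]. A single half step of (1.3) is the energy-minimizing basis of numerical homogenization, whose decay was proved by Målqvist and Peterseim [13] and by Owhadi [15]. Applying a one-step estimate repeatedly loses a constant factor in the decay length at each step. For translation-invariant problems, the iterates are analogues of cardinal splines of increasing order [16].

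The closest work is that of Guan, Jiang, Wang and Yang [11, Section 2.2]. They iterate the homogenization basis, which corresponds to the case $K=M$, and prove convergence of the subspaces. They observe numerically that the even and the odd bases converge, but set these bases aside as not localizable. We know of no decay estimate for (1.3) that is uniform in $j$.

In this paper we prove such an estimate. Assume that $V_0$ is locally supported and that its angle to the wanted subspace is less than $\pi/2$. Theorem 4.5 then bounds the decay length of $U_j$ and $V_j$ by a multiple of
$$\ell_j=1+\rho+\dots+\rho^{j-1},\qquad \rho=\lambda_k/\lambda_{k+1}\le1 .$$
For coordinate vectors the multiple is $\sqrt\kappa$ times a polynomial in the tangent of the angle. The number $\kappa$ is a condition number with the wanted eigenvalues deflated, and equals $\lambda_n/\lambda_{k+1}$ when $K=M$. No periodicity is assumed. If $\rho<1$, the bases converge and their limits are localized. This proves the observation of [11] in the matrix setting.

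The proof conjugates the iteration by exponential weights, following Combes and Thomas [6]. The difficulty is that the iteration never forgets a perturbation of the basis. The iterate involves an ordered product of $j$ noncommuting factors, whose distances from the identity are not summable uniformly in the gap. We show that the weight changes the $m$th factor by an amount that does not grow with $m$, although its effect on the $m$th subspace may grow linearly.

Section 2 fixes notation. Section 3 rewrites the weighted iteration, and Section 4 proves the decay estimate and its consequences. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Preliminary results

Throughout, $\|\cdot\|$ is the spectral norm, $\mathcal R(\cdot)$ is the column space, and $[P;Q]$ stacks $P$ above $Q$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

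### 2.1. Basic results about LREP

By [1, Section 2] and a diagonal rescaling, there are $X,Y\in\mathbb R^{n\times n}$ with
$$K=Y\Lambda Y^T,\qquad M=X\Lambda X^T,\qquad Y^TX=I,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$
Fix $1\le k<n$ and split $X=[X_1,X_2]$, $Y=[Y_1,Y_2]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after $k$ columns. The wanted subspaces are $\mathcal R(X_1)$ for $U$ and $\mathcal R(Y_1)$ for $V$. If $\rho=1$, any such splitting may be used.

In the spirit of the shifting deflation of [2], we raise the wanted eigenvalues to $\lambda_{k+1}$:
$$D=\operatorname{diag}(\lambda_{k+1}I_k,\Lambda_2),\qquad K_+=YDY^T\succeq K,\qquad M_+=XDX^T\succeq M.$$
These matrices are used only in the analysis. Put $\kappa=\max\{\operatorname{cond}K_+,\operatorname{cond}M_+\}$.

**Lemma 2.1.** *We have $\kappa\le2\max\{\operatorname{cond}K,\operatorname{cond}M\}$ and $\lambda_{k+1}\|K_+^{-1/2}\|\|M_+^{-1/2}\|\le\sqrt\kappa$. If $K=M$, then $X=Y$ is orthogonal and $\kappa=\lambda_n/\lambda_{k+1}$.*

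*Proof.* The matrix $Z=YY^T$ satisfies $ZMZ=K$. Hence $Zv=\zeta v$ implies $\zeta^2=v^TKv/v^TMv$. It follows that $\operatorname{cond}Z\le(\operatorname{cond}K\operatorname{cond}M)^{1/2}$, and that $Z=I$ if $K=M$.

The matrix $K_+$ dominates both $K$ and $\lambda_{k+1}Z$, and it is dominated by their sum. So $\operatorname{cond}K_+\le\operatorname{cond}K+\operatorname{cond}Z$, and $M_+$ is treated in the same way. Finally, $\lambda_{k+1}^2=\lambda_{\min}(K_+M_+)\le\lambda_{\min}(K_+)\|M_+\|$. ∎

### 2.2. Canonical angles

Let $V_0\in\mathbb R^{n\times k}$ have rank $k$. Let $\theta$ be the largest canonical angle between $\mathcal R(V_0)$ and $\mathcal R(Y_1)$ in the $K_+^{-1}$-inner product. Then $\theta<\pi/2$ exactly when $X_1^TV_0$ is nonsingular. In that case, with $T=X_2^TV_0(X_1^TV_0)^{-1}$,
$$\tan\theta=\lambda_{k+1}^{1/2}\|\Lambda_2^{-1/2}T\|\le\|T\|\le\|\Lambda_2^{1/2}T\Lambda_1^{-1/2}\|.\tag{2.1}$$
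The last quantity is the tangent of the angle in the $M$-inner product used in [12]. When $K=M$, the middle one is the tangent of the Euclidean angle.

Let $\sigma_-$ and $\sigma_+$ be the smallest and largest singular values of $K_+^{-1/2}V_0$, and set
$$s=1+\tan\theta,\qquad \beta=\|K_+^{-1/2}\|\,\|V_0\|/\sigma_-\ge1 .$$

### 2.3. Localized matrices

Assign to each of the $n$ row indices and the $k$ column indices a point in a metric space with distance $d$. A matrix $Z$ has *width* $r$ if $Z_{ab}=0$ whenever $d(a,b)>r$. We assume that $K$ and $M$ have width $1$, as they do for the graph distance of their joint sparsity pattern, and that $V_0$ has width $r$. If the columns of $V_0$ are coordinate vectors, we place each at its nonzero entry, so that $r=0$.

For a real $1$-Lipschitz function $f$ and $z\in\mathbb C$, define $Z(z)_{ab}=e^{z(f(a)-f(b))}Z_{ab}$. Then
$$(Z_1Z_2)(z)=Z_1(z)Z_2(z),\qquad Z^T(z)=Z(-z)^T,\qquad \|Z(it)\|=\|Z\|\quad(t\in\mathbb R).$$
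We call $Z$ *$(\gamma,\xi)$-localized* if $\|Z(z)\|\le\gamma$ for all such $f$ and all $|z|\le1/\xi$. Taking $f=d(\cdot,\mathcal J)$ shows that every submatrix then satisfies
$$\|Z[\mathcal I,\mathcal J]\|\le\gamma\,e^{-d(\mathcal I,\mathcal J)/\xi}.\tag{2.2}$$

**Lemma 2.2.** *If $Z$ has width $r$, then $\|Z(z)-Z\|\le(e^{r|z|}-1)\|Z\|$. If $\sqrt\kappa|z|\le1$, then*
$$\|K_+^{-1/2}(K(z)-K)K_+^{-1/2}\|\le3\sqrt\kappa\,|z|,$$
*and the same holds for $M$ and $M_+$.*

*Proof.* Bernstein's inequality [4, Chapter 11] states that $\sup_{\mathbb R}|g'|\le r\sup_{\mathbb R}|g|$ for a trigonometric sum $g$ with frequencies in $[-r,r]$. Applied to $x^*Z(it)y$, it gives $\|Z^{(l)}(it)\|\le r^l\|Z\|$ for all $l$. The first claim follows from the Taylor series.

For the second, note that $K(it)\succeq0$ and that $iK'(0)$ is Hermitian. Taylor's formula gives
$$\pm t\,iK'(0)\preceq K+\tfrac12t^2\|K\|I\preceq(1+\tfrac12t^2\kappa)K_+ .$$
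Choosing $t=\sqrt{2/\kappa}$ yields $\|K_+^{-1/2}K'(0)K_+^{-1/2}\|\le\sqrt{2\kappa}$. The terms of higher order contribute at most $\kappa(e^{|z|}-1-|z|)\le\kappa|z|^2$. ∎

## 3. The iteration under exponential weights

Multiplying $K$ and $M$ by a common scalar does not change the iterates. In this section and in the lemmas of Section 4 we therefore take $\lambda_{k+1}=1$.

### 3.1. Common coordinates for the two half steps

Put
$$S_1=\Lambda_1,\qquad S_2=\Lambda_2^{-1},\qquad A=\operatorname{diag}(S_1,I),\qquad B=\operatorname{diag}(I,S_2)=D^{-1}.$$
Thus $\|S_1\|=\rho$ and $\|S_2\|=1$. Fix $f$, and interleave the weighted iterates as
$$W^z_{2j-2}=D^{1/2}Y^TU_j(z)\quad(j\ge1),\qquad W^z_{2j-1}=D^{1/2}X^TV_j(z)\quad(j\ge0).$$
Their norms are $\|K_+^{1/2}U_j(z)\|$ and $\|M_+^{1/2}V_j(z)\|$. The superscript is omitted when $z=0$.

By (1.3), $KU_{j+1}=V_j\Xi$ for a $k\times k$ matrix $\Xi$, and $V_j^TU_{j+1}=I$. Apply the weight to both equations and multiply the first by $D^{-1/2}X^T$. Treating the other half step in the same way, we obtain for all $m\ge0$
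$$(A+E_m)W_m^z=BW_{m-1}^z\Xi_m^z,\qquad (BW_{m-1}^{-z})^TW_m^z=I.\tag{3.1}$$
Here $E_m=D^{-1/2}X^T(K(z)-K)XD^{-1/2}$ for even $m$, and $E_m=D^{-1/2}Y^T(M(z)-M)YD^{-1/2}$ for odd $m$. Since $XD^{-1}X^T=K_+^{-1}$ and $YD^{-1}Y^T=M_+^{-1}$, Lemma 2.2 gives
$$E_{m+2}=E_m,\qquad \|E_m\|\le\varepsilon:=3(\sqrt\kappa+r\beta)|z|,\tag{3.2}$$
provided that $\varepsilon\le1$.

### 3.2. The action on graphs

**Lemma 3.1.** *Let $\varepsilon s\le1/4$. For $\|G\|\le s$, define*
$$\Phi_m(G)=-\big(I+[-G,I]E_m[0;I]\big)^{-1}[-G,I]\,E_m\,[I;GS_1].$$
*On this ball, $\|\Phi_m\|\le8\varepsilon s^2$, and $\Phi_m$ has Lipschitz constant at most $12\varepsilon s$. If $W$ has rank $k$ and $(A+E_m)W=[I;G]\,\Xi$, then the top $k\times k$ block $H$ of $W$ is nonsingular and*
$$W=[I;\,GS_1+\Phi_m(G)]\,H .$$

*Proof.* The matrices $[-G,I]$ and $[I;GS_1]$ have norm at most $2s$, so the inverse has norm at most $2$. This gives the first bound. Varying the three occurrences of $G$ in turn gives the Lipschitz constant $16\varepsilon^2s^2+4\varepsilon s+4\varepsilon s\le12\varepsilon s$.

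Solving $[-G,I](A+E_m)W=0$ for the lower block of $W$ gives the stated formula. Since $W$ has rank $k$, the block $H$ is nonsingular. ∎

Without the weight, the graphs evolve by $\mathcal LG=S_2GS_1$. We use a standard smoothing estimate for power-bounded operators of this type; see [14].

**Lemma 3.2.** *For $l\ge0$, we have $\|\mathcal L^l\|\le\rho^l$ and $\|\mathcal L^l(\mathcal L^2-I)\|\le8\rho^{l/2}/(l+1)$.*

*Proof.* The first bound is immediate. For the second, write
$$\mathcal L^l(\mathcal L^2-I)G=(S_2^{l+2}-S_2^l)GS_1^{l+2}+S_2^lG(S_1^{l+2}-S_1^l).$$
Since $x^l(1-x^2)\le2/(l+2)$ on $[0,1]$, this operator has norm at most $4/(l+2)$. Use this bound with $\lfloor l/2\rfloor$ in place of $l$, and the first bound for the remaining $\lceil l/2\rceil$ factors. ∎

## 4. Decay analysis

In Lemmas 4.1–4.4 we assume $\theta<\pi/2$, fix $j\ge1$, and suppose that
$$\varepsilon s^7\ell_j\le c_0,\tag{4.1}$$
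where $c_0$ is a sufficiently small absolute constant. This condition is the same for $z$ and $-z$. Put $q=\max\{\rho,1/2\}$. Grouping terms in fours gives
$$\sum_{m=0}^{2j-1}q^{m/4}\le8\ell_j.\tag{4.2}$$
Let $H_m^z$ be the top $k\times k$ block of $W_m^z$.

### 4.1. Perturbation of the subspaces

**Lemma 4.1.** *The matrices $H^z_{-1},\dots,H^z_{2j-1}$ are nonsingular, with $\|H^z_{-1}\|\le2\sigma_+$ and $\|(H^z_{-1})^{-1}\|\le2s/\sigma_-$. For $0\le m\le2j-1$, write*
$$BW^z_{m-1}=[I;G_m^z]H^z_{m-1},\qquad W_m^z=[I;T_m^z]H_m^z .$$
*Then $G_m=\mathcal L^mG_0$, $T_m=G_mS_1$, $\|G_0\|=\tan\theta$, and*
$$\|G_m^z-G_m\|+\|T_m^z-T_m\|\le C\varepsilon s^2\min\{m+1,\ell_j\}.\tag{4.3}$$
*In particular, $\|G_m^z\|\le s$ and $\|T_m^z\|\le s$.*

*Proof.* The matrix $BW_{-1}=D^{-1/2}X^TV_0$ has the same singular values as $K_+^{-1/2}V_0$. By (2.1), $\|G_0\|=\tan\theta$. Hence $\|H_{-1}\|\le\sigma_+$ and $\|H_{-1}^{-1}\|\le s/\sigma_-$.

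Lemma 2.2 gives $\|B(W^z_{-1}-W_{-1})\|\le2r|z|\beta\sigma_-\le\varepsilon\sigma_-$. Therefore
$$BW^z_{-1}=[I+P_1;\,G_0+P_2]H_{-1},\qquad \|[P_1;P_2]\|\le\varepsilon s\le1/4 .$$
This proves the bounds on $H_{-1}^z$. It also shows that $G_0^z-G_0=(P_2-G_0P_1)(I+P_1)^{-1}$ has norm at most $2\varepsilon s^2$.

As long as $\|G_m^z\|\le s$, equation (3.1) and Lemma 3.1 show that $H_m^z$ is nonsingular and
$$T_m^z=G_m^zS_1+\Phi_m(G_m^z),\qquad G_{m+1}^z=S_2T_m^z.\tag{4.4}$$
So $\eta_m=G_m^z-G_m$ satisfies
$$\eta_{m+1}=\mathcal L\eta_m+\Psi_m,\qquad \Psi_m=S_2\Phi_m(G_m^z),\qquad \|\Psi_m\|\le8\varepsilon s^2 .\tag{4.5}$$
It follows that $\|\eta_m\|\le8\varepsilon s^2\sum_{i=0}^m\rho^i$. By (4.1) this is at most $1$ for $m\le2j-1$, which closes the induction. The bound for $T_m^z$ follows from (4.4). ∎

The differences between iterates of the same parity obey a better estimate, with no factor $m+1$.

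**Lemma 4.2.** *For $0\le m\le2j-3$, the differences $\Delta_m^z=T^z_{m+2}-T^z_m$ satisfy*
$$\|\Delta_m\|\le\frac{8s\,q^{m/2}}{m+1},\qquad \|\Delta_m^z-\Delta_m\|\le C\varepsilon s^2q^{m/4}.$$

*Proof.* Lemma 3.2 gives $\|G_{m+2}-G_m\|\le8sq^{m/2}/(m+1)$, and hence the first bound.

Put $\delta_m=\eta_{m+2}-\eta_m$. Since $\Phi_{i+2}=\Phi_i$, Lemma 3.1 gives
$$\|\Psi_{i+2}-\Psi_i\|\le\|\Phi_i(G^z_{i+2})-\Phi_i(G^z_i)\|\le12\varepsilon s\Big(\frac{8sq^{i/2}}{i+1}+\|\delta_i\|\Big).\tag{4.6}$$
Let $h=\lfloor m/2\rfloor$. By (4.5),
$$\delta_h=(\mathcal L^2-I)\eta_h+\mathcal L\Psi_h+\Psi_{h+1},\qquad \delta_{i+1}=\mathcal L\delta_i+\Psi_{i+2}-\Psi_i .$$
Consequently,
$$\delta_m=\mathcal L^{m-h}(\mathcal L^2-I)\eta_h+\mathcal L^{m-h}(\mathcal L\Psi_h+\Psi_{h+1})+\sum_{i=h}^{m-1}\mathcal L^{m-1-i}(\Psi_{i+2}-\Psi_i).$$
We have $\|\eta_h\|\le8\varepsilon s^2(h+1)$ and $m-h\ge m/2\ge h$. By Lemma 3.2, the first two terms together have norm at most $C\varepsilon s^2q^{m/4}$.

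In the sum, use $\|\mathcal L^{m-1-i}\|\le2q^{m-i}$ and (4.6). Since $m-h\le h+1$,
$$\sum_{i=h}^{m-1}\frac{q^{m-i}q^{i/2}}{i+1}\le q^{m/2}.$$
Set $\omega=\max_{i\le2j-3}q^{-i/4}\|\delta_i\|$. Then (4.2) gives $\sum_{i=h}^{m-1}q^{m-i}\|\delta_i\|\le8\ell_jq^{m/4}\omega$. Altogether,
$$\omega\le C\varepsilon s^2+C\varepsilon s\ell_j\,\omega,$$
so $\omega\le C\varepsilon s^2$ by (4.1). Finally, (4.4) gives
$$\Delta_m^z-\Delta_m=\delta_mS_1+\Phi_m(G^z_{m+2})-\Phi_m(G^z_m),$$
and (4.6) completes the proof. ∎

### 4.2. Perturbation of the bases

**Lemma 4.3.** *For $0\le m\le2j-1$, the inverse $J_m^z=\big(I+T_m^z(G_m^{-z})^T\big)^{-1}$ exists and has norm at most $2$. For $0\le m\le2j-3$,*
$$H^z_{m+2}=Q_m^zH^z_m,\qquad Q_m^z=I-(G^{-z}_{m+2})^TJ^z_{m+2}\Delta^z_m,\tag{4.7}$$
*and $\|Q_m^z-Q_m\|\le C\varepsilon s^5q^{m/4}$.*

*Proof.* Since $T_mG_m^T=G_mS_1G_m^T\succeq0$, we have $\|J_m\|\le1$. By (4.3) and (4.1), $J_m^z$ exists, with $\|J_m^z\|\le2$ and $\|J_m^z-J_m\|\le C\varepsilon s^3(m+1)$.

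Use the second equation of (3.1) at $(m+2,z)$, and its transpose at $(m+1,-z)$. Their difference is
$$(BW^{-z}_{m+1})^T(W^z_{m+2}-W^z_m)=0 .$$
Let $b$ be the lower block of $W^z_{m+2}-W^z_m$. The last equation says that
$$H^z_{m+2}-H^z_m=-(G^{-z}_{m+2})^Tb.\tag{4.8}$$
On the other hand, $b=T^z_{m+2}(H^z_{m+2}-H^z_m)+\Delta^z_mH^z_m$. Hence $b=J^z_{m+2}\Delta_m^zH_m^z$, which proves (4.7).

Changing the three factors in (4.7) one at a time, we get
$$\|Q_m^z-Q_m\|\le C\big(\varepsilon s^2(m+1)+\varepsilon s^4(m+1)\big)\|\Delta_m\|+2s\|\Delta_m^z-\Delta_m\|.$$
Now apply Lemma 4.2. ∎

The bounds on $\|Q_m-I\|$ are not summable uniformly in $\rho$. To control the products, we use the minimizing property of the iteration.

**Lemma 4.4.** *If $0\le i\le m\le2j-3$ and $m-i$ is even, then $\|Q^z_mQ^z_{m-2}\cdots Q^z_i\|\le4s^2$.*

*Proof.* First let $z=0$. Given $h_i\in\mathbb R^k$, put $w_l=W_lH_i^{-1}h_i=[I;T_l]h_l$ for $l=i,i+2,\dots$. Then $h_{l+2}=Q_lh_l$. By (4.8), there are vectors $b_l$ with
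$$w_{l+2}-w_l=[-G_{l+2}^T;I]\,b_l .$$
This vector is $A$-orthogonal to $w_{l+2}$, because $A[I;T_{l+2}]=[I;G_{l+2}]S_1$. Hence
$$\|w_l\|_A^2\ge\|w_{l+2}\|_A^2+\|b_l\|^2 .$$
Since $\|w_i\|_A\le s\|h_i\|$, it follows that
$$\|S_1h_{m+2}\|\le s\|h_i\|,\qquad \sum_l\|b_l\|^2\le s^2\|h_i\|^2 .$$

Next, $G_{l+2}^T=S_1^{l+2}G_0^TS_2^{l+2}$ gives $\|(I-S_1)G_{l+2}^T\|\le\tan\theta/(l+3)$. By the Cauchy–Schwarz inequality,
$$\|(I-S_1)h_{m+2}\|\le\|h_i\|+\sum_l\frac{\tan\theta}{l+3}\|b_l\|\le(1+s\tan\theta)\|h_i\|.$$
Adding the bounds for $S_1h_{m+2}$ and $(I-S_1)h_{m+2}$ yields $\|Q_m\cdots Q_i\|\le s^2+1\le2s^2$.

For general $z$, let $\pi_*$ be the largest norm of the products in question, including the empty product. We have
$$Q^z_m\cdots Q^z_i=Q_m\cdots Q_i+\sum_lQ_m\cdots Q_{l+2}\,(Q_l^z-Q_l)\,Q^z_{l-2}\cdots Q^z_i .$$
Lemma 4.3 and (4.2) give $\pi_*\le2s^2+C\varepsilon s^7\ell_j\pi_*$. By (4.1), $\pi_*\le4s^2$. ∎

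We can now state the main result. The normalization $\lambda_{k+1}=1$ is no longer assumed.

**Theorem 4.5.** *Let $K$ and $M$ be symmetric positive definite of width $1$. Let $V_0$ have rank $k$ and width $r$, with $\theta<\pi/2$. There is an absolute constant $C$ such that, for every $j\ge1$, the iterates of (1.3) satisfy*
$$\|K_+^{1/2}U_j(z)\|\le Cs^7/\sigma_-,\qquad \|M_+^{1/2}V_j(z)\|\le Cs^7\lambda_{k+1}\sigma_+$$
*for all $1$-Lipschitz $f$ and all $|z|\le1/\xi_j$, where*
$$\xi_j=Cs^7(\sqrt\kappa+r\beta)\,\ell_j .\tag{4.9}$$
*Thus $U_j$ is $(\gamma_U,\xi_j)$-localized and $V_j$ is $(\gamma_V,\xi_j)$-localized, with*
$$\gamma_U=Cs^7\|K_+^{-1/2}\|/\sigma_-,\qquad \gamma_V=Cs^7\lambda_{k+1}\|M_+^{-1/2}\|\sigma_+ .$$
*If $V_0$ has orthonormal columns, then $\beta\le\sqrt\kappa$ and $\gamma_U,\gamma_V\le Cs^7\sqrt\kappa$.*

*Proof.* Scale so that $\lambda_{k+1}=1$. If $C$ in (4.9) is large enough, then $|z|\le1/\xi_j$ implies (4.1). The second equation of (3.1) reads
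$$(H_{m-1}^{-z})^T\big(I+(G_m^{-z})^TT_m^z\big)H_m^z=I .$$
The middle factor has norm at most $2s^2$. Its inverse is $I-(G_m^{-z})^TJ_m^zT_m^z$, of norm at most $3s^2$. Taking $m=0$ and $m=1$ and using Lemma 4.1, we obtain
$$\|H_0^z\|\le Cs^3/\sigma_-,\qquad \|(H_0^{-z})^{-1}\|\le Cs^2\sigma_+,\qquad \|H_1^z\|\le Cs^4\sigma_+ .$$
By (4.7) and Lemma 4.4, $\|W_m^z\|\le2s\|H_m^z\|$ is at most $8s^3\|H_0^z\|$ for even $m$, and at most $8s^3\|H_1^z\|$ for odd $m$. Taking $m=2j-2$ and $m=2j-1$ proves the two estimates.

For orthonormal columns, $\|K_+\|^{-1/2}\le\sigma_-\le\sigma_+\le\|K_+^{-1/2}\|$. The last claim then follows from Lemma 2.1. ∎

**Remark 1.** The number $\kappa$ also controls the inner iteration of [12]. In the coordinates of Section 3, a vector in the null space of $V_j^T$ has the form $x=[-G_{2j}^T;I]b$. So $x^TAx\ge\|b\|^2\ge s^{-2}\|x\|^2$. Hence $K$ restricted to this null space has condition number at most $s^2\kappa$.

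**Remark 2.** The angle can be bounded through Ritz values. Suppose that $U_0^TV_0=I$, and let $\hat\lambda^2$ be the largest eigenvalue of $(U_0^TKU_0)(V_0^TMV_0)$. Then
$$V_0^TK^{-1}V_0\succeq(U_0^TKU_0)^{-1}\succeq\hat\lambda^{-2}V_0^TMV_0 .$$
For $Y[v_1;v_2]\in\mathcal R(V_0)$, this gives $(\lambda_{k+1}^2-\hat\lambda^2)\|\Lambda_2^{-1/2}v_2\|^2\le\hat\lambda^2\|v_1\|^2/\lambda_1$. So $\hat\lambda<\lambda_{k+1}$ implies
$$\tan^2\theta\le\frac{\lambda_{k+1}}{\lambda_1}\cdot\frac{\hat\lambda^2}{\lambda_{k+1}^2-\hat\lambda^2}.$$

The case $K=M$ is the iteration of [11] with the identity as mass matrix. Here the estimate does not involve $\lambda_1$.

**Corollary 1.** *In Theorem 4.5, let $K=M$. Suppose that $V_0$ has orthonormal columns and makes a Euclidean angle $\theta_E<\pi/2$ with $\mathcal R(Y_1)$. Put $C_1=C\sec^8\theta_E$. Then $U_j$ and $V_j$ are $\big(C_1,\;C_1(\sqrt{\lambda_n/\lambda_{k+1}}+r)\ell_j\big)$-localized.*

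*Proof.* By (2.1), $s\le2\sec\theta_E$. Also $\|K_+^{-1/2}\|=\lambda_{k+1}^{-1/2}$ and $\sigma_-\ge\lambda_{k+1}^{-1/2}\cos\theta_E$, so $\beta\le\sec\theta_E$. ∎

### 4.3. The limiting bases

**Theorem 4.6.** *Under the assumptions of Theorem 4.5, let $\rho<1$. Then $U_j\to U_\infty$ and $V_j\to V_\infty$, where $\mathcal R(U_\infty)=\mathcal R(X_1)$, $\mathcal R(V_\infty)=\mathcal R(Y_1)$ and $U_\infty^TV_\infty=I$. Moreover,*
$$\max\Big\{\frac{\|U_j-U_\infty\|}{\gamma_U},\ \frac{\|V_j-V_\infty\|}{\gamma_V}\Big\}\le\frac{3s^2}{1-\rho}\,\rho^{2j-2}.$$
*The limits satisfy the estimates of Theorem 4.5 with $\ell_j$ replaced by $1/(1-\rho)$.*

*Proof.* At $z=0$, the lemmas hold for every $j$. We have $\|T_m\|\le s\rho^m$, and (4.7) gives $\|Q_m-I\|\le2s^2\rho^{2m}$. The matrices $H_m$ are bounded by Theorem 4.5. So along each parity they converge to a limit $H$, and
$$\|W_m-[H;0]\|\le\frac{3s^2\rho^m}{1-\rho}\,\sup_{i\ge0}\|W_{m+2i}\|.$$
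The constraint and the weighted estimates pass to the limit. ∎

**Corollary 2.** *In Theorem 4.6, let $\|K\|=\|M\|=1$ and let $V_0$ have orthonormal columns. The constants below depend only on $\operatorname{cond}K$, $\operatorname{cond}M$, $\theta$, $\rho$ and $r$, and in (ii) also on $c_1$ and $\nu$.*

(i) *Problem (1.2) has a minimizer whose two matrices are $(\gamma,\xi)$-localized, with constant $\gamma$ and $\xi$.*

(ii) *Suppose that every ball of radius $t$ contains at most $c_1(1+t)^\nu$ indices, and let $L=\log(1/\delta)\ge3$. There are $j=O(L)$ and $R=O(L\log L)$ with the following property. Evaluate each half step of (1.3) to accuracy $e^{-R}$, and then delete its entries at distance greater than $R$. After $j$ steps, the result is within $\delta$ of $(U_\infty,V_\infty)$. The computation takes $nL^{O(1)}$ arithmetic operations.*

*Proof.* Since $U_j^TV_j=I$, Theorem 4.5 confines the singular values of all iterates and of their limits to a fixed interval in $(0,\infty)$.

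(i) Products and transposes of localized matrices are localized. So are $Z^{\pm1/2}$, if $Z$ is symmetric, $(\gamma,\xi)$-localized and has spectrum in $[a,b]\subset(0,\infty)$. Indeed, Schwarz's lemma gives $\|Z(z)-Z\|\le2\gamma\xi|z|$, which is at most $a/4$ on a smaller disc. There we can bound the Cauchy integrals for $Z^{\pm1/2}(z)$ over a contour at distance $a/2$ from $[a,b]$.

Now put $\hat K=U_\infty^TKU_\infty$, $\hat M=V_\infty^TMV_\infty$ and
$$P=\hat K^{-1/2}(\hat K^{1/2}\hat M\hat K^{1/2})^{1/2}\hat K^{-1/2}.$$
The pair $(U_\infty P^{1/2},V_\infty P^{-1/2})$ is feasible and localized. Since $P\hat KP=\hat M$, its value of $\chi$ is $\operatorname{tr}(\hat K^{1/2}\hat M\hat K^{1/2})^{1/2}$. This equals $\sum_{i\le k}\lambda_i$, because $\hat K\hat M$ is similar to $\Lambda_1^2$.

(ii) Let $\xi\ge1$ be a common decay length for all exact iterates. By the Schur test, deletion is a linear map of norm at most $c_1(1+R)^\nu$. By the same test and (2.2), it changes an exact iterate by $O(e^{-R/(2\xi)})$.

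The two maps in (1.3) are uniformly Lipschitz on balls of fixed radius around the exact iterates. So, while the errors stay in these balls, the error after $m$ half steps is at most
$$\big(C_2(1+R)^\nu\big)^me^{-R/(2\xi)}$$
for a constant $C_2$. Choose $j=O(L)$ from Theorem 4.6, and let $R$ be a sufficiently large multiple of $L\log L$. Then all these errors are small enough.

Both inverses in a half step are inverses of positive definite matrices with spectra in a fixed interval. They can be replaced by polynomials of degree $O(R)$. All matrices that occur then have width $O(R^2)$, which gives the operation count. ∎

Linear cost for gapped problems is also attainable by polynomial filtering [3]. Part (ii) shows that (1.3) attains it by deletion alone, with no localization step.

## 5. Examples and lower bounds

In both examples the indices lie on a cycle $\mathbb Z_{n_0}$ with the graph distance. Let $\phi_l$ be its normalized Fourier vectors. Let $\Omega$ be multiplication by $e^{2\pi ix/n_0}$, so that $\Omega\phi_l=\phi_{l+1}$. The next lemma applies to every basis of a given subspace.

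**Lemma 5.1.** *Let $U$ have full column rank and be $(\gamma,\xi)$-localized, for some placement of its columns on the cycle. If $w\ne0$ lies in the complex span of $U$, and $y\ne0$ is orthogonal to that span, then*
$$\frac{\gamma\,\xi}{\sigma_{\min}(U)}\ge\frac{n_0}{4\pi}\,\frac{|y^*\Omega w|}{\|y\|\|w\|}.$$

*Proof.* Write $w=Ua$, and let $F$ be multiplication by a $1$-Lipschitz function $f$. Since $y^*U=0$, we have $y^*Fw=y^*U'(0)a$. Cauchy's estimate gives $\|U'(0)\|\le\gamma\xi$. Apply this with $f$ equal to the real part and to the imaginary part of $\frac{n_0}{2\pi}e^{2\pi ix/n_0}$. ∎

### 5.1. Optimality in $\kappa$, $\rho$ and $j$

We write $\asymp$ for equality up to absolute constant factors.

**Proposition 1.** *For every integer $p\ge2$ and odd $N\ge3$, there is a problem with $r=0$, $s\le C$, $\gamma_U\gamma_V\le C$, $\kappa\asymp p^2$ and $1-\rho\asymp1/N$ that has the following property. For every $j\ge1$, each $(\gamma,\xi)$-localized basis $U$ of $\mathcal R(U_j)$ satisfies*
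$$\gamma\xi/\sigma_{\min}(U)\ge c\sqrt\kappa\,\ell_j .$$

Since $1/\sigma_{\min}(U_j)\le\gamma_V$, the length (4.9) cannot be reduced by more than a constant factor for these problems, with $\gamma_U$ unchanged.

*Proof.* Take $n_0=n=pN$, $k=N$ and $V_0=[e_p,e_{2p},\dots,e_{Np}]$. Let $K=M$ be the Laplacian of the cycle plus $p^{-2}I$. Its eigenvalues are
$$a_l=p^{-2}+4\sin^2(\pi l/n)\asymp p^{-2}\big(1+(l/N)^2\big),\qquad |l|\le n/2 .$$
With $b=(N-1)/2$, we have $\lambda_k=a_b$ and $\lambda_{k+1}=a_{b+1}$. Their difference is $4\sin(\pi/p)\sin(\pi/n)$. Hence $\kappa\asymp p^2$ and $1-\rho\asymp1/N$.

The vectors $\psi_t=p^{-1/2}\sum_{l\equiv t\ (\mathrm{mod}\ N)}\phi_l$, for $|t|\le b$, form an orthonormal basis of the complex span of $V_0$. Each contains exactly one wanted mode, namely $\phi_t$. The vectors $K_+^{-1/2}\psi_t$ have disjoint Fourier supports. Their squared norms are $\asymp p$, and so are the squares of their wanted components. Thus $s\le C$ and $\sigma_+/\sigma_-\le C$, which gives $\gamma_U\gamma_V\le C$.

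Let $m=2j-1$, so that $\mathcal R(U_j)=K^{-m}\mathcal R(V_0)$. Put
$$w=\sum_{l\equiv b\ (\mathrm{mod}\ N)}(a_b/a_l)^m\phi_l,\qquad y=\phi_{b+1}-\rho^m\phi_{-b}.$$
Then $w$ lies in the span of $U_j$, and $y$ is orthogonal to it. Moreover, $\|y\|\|w\|\le C$ and $y^*\Omega w=1-\rho^{2m}\ge1-\rho^j$. Lemma 5.1 completes the proof, because $n\asymp\sqrt\kappa/(1-\rho)$. ∎

### 5.2. The angle is needed

**Proposition 2.** *For every $j\ge2$, there is a problem with $\kappa=1$, $\rho=1/2$, $r=1$, $\beta\le3$ and $\tan\theta=2^{2j-1}$ for which each $(\gamma,\xi)$-localized basis $U$ of $\mathcal R(U_j)$ satisfies $\gamma\xi/\sigma_{\min}(U)\ge c\,4^j$.*

*Proof.* Let $n_0=k=N=2^{2j-1}$, with two unknowns at each site. Let $Z$ be the cyclic shift, and take
$$K=M=\operatorname{diag}(I,2I),\qquad V_0=[(1+1/N)I-Z;\ I].$$
The values of the parameters follow directly, and $\mathcal R(U_j)=\mathcal R([I+N(I-Z);\,I])$.

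We have $N(I-Z)\phi_{-1}=\zeta\phi_{-1}$ with $4\le|\zeta|\le2\pi$. Apply Lemma 5.1 to $w=[(1+\zeta)\phi_{-1};\phi_{-1}]$ and $y=[\phi_0;-\phi_0]$, for which $y^*\Omega w=\zeta$. ∎

So Theorem 4.5 cannot hold with constants independent of $\theta$. Without control of the angle, the loss of a constant factor in each step really occurs.

## 6. Conclusions

For sparse matrices and a local start at a bounded angle from the wanted subspace, the alternating minimization of [12] keeps its columns localized. For coordinate starting vectors the decay length is at most of order $\sqrt\kappa\,\ell_j$, and this order is attained. Under a gap, the freedom of basis noted in [12, Remark 3] is resolved in favour of localized biorthogonal bases, which can be rebalanced into a localized Thouless minimizer.

We do not claim that the exponent $7$ in (4.9) is optimal. The angle hypothesis is a real restriction, and we do not claim that the standard coarse spaces of numerical homogenization satisfy it. The analysis covers exact inner solves, and the accurate ones of Corollary 2. It does not cover a small fixed number of inner CG steps.
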